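\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\VDR}{\widehat{V}^{\mathrm{DR}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Est}{\texttt{DRUnknown}}

\title{A Short Proof of Asymptotic Normality for Doubly-Robust Off-Policy Evaluation with Estimated Logging Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lee and Paik on \Est{}, a doubly-robust off-policy estimator that fits the logging policy and the value function on the same data. The theorem says that, under a correct logging policy model, the estimator is asymptotically normal with the least variance in its class. Our proof rests on one elementary expression. It is half the gradient of the variance, it is the mean of the estimating function, and one block of it is the sensitivity of the estimator to the logging policy. The proof needs no true value function, no recursive variance formula and no formula for the effect of estimating the logging policy. It covers contextual bandits and reinforcement learning together, allows unbounded importance ratios, and requires no convergence rate for the fitted value model.
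\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) estimates the expected return of a target policy from trajectories collected under a logging policy. When the logging policy is not recorded, it has to be fitted, and the error of that fit generally changes the limiting distribution of the value estimate.

\citet{lee2024} proposed a doubly-robust (DR) estimator, \Est{}, that takes this error into account. It fits the logging policy by maximum likelihood. It then fits the value model, together with an auxiliary vector $c$, by an equation designed to minimize the asymptotic variance. Their main result, Theorem~6, is the asymptotic normality of this estimator. They obtain it from two influence function calculations and two variance formulas, one of which adapts a theorem of \citet{jiang2016}.

These calculations can be avoided. The sample mean of the score vanishes at the maximum likelihood estimator (MLE), so any multiple of the score can be subtracted without changing the estimator. We subtract the multiple that minimizes the variance. The first-order condition for this minimum says exactly that the error in the logging policy has no first-order effect.

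Our contributions are the following.
\begin{itemize}
\item We identify the variance gradient, the mean estimating function and the sensitivity to the logging policy in a single calculation (Proposition~\ref{prop:grad}). It uses only finite sums over actions and the orthogonality of martingale differences.
\item We deduce the theorem for every finite horizon and for nonlinear, possibly misspecified value models (Theorem~\ref{thm:main}). This includes the convergence of the fitted value parameter to the variance minimizer, which Lee and Paik assert without proof.
\item We state the regularity conditions that the original argument leaves implicit. Apart from the central limit theorem, the proof quotes only two textbook facts about sample means indexed by a parameter.
\end{itemize}

\section{Problem Setup}

\subsection{Markov Decision Processes}

Consider a Markov decision process with finitely many actions, bounded rewards, horizon $T<\infty$ and discount factor $\gamma\in[0,1]$. A trajectory is $H=(x_t,a_t,r_t)_{t=0}^{T-1}$, and sums over $t$ run from $0$ to $T-1$. The target policy $\pi$ has value $V^\pi=\E_\pi\sum_t\gamma^tr_t$. Contextual bandits are the case $T=1$.

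\subsection{Off-Policy Evaluation Problem}

We observe $n$ independent trajectories generated by a logging policy $\mu$. We write $\E$ and $\Var$ for moments under $\mu$, and $\Pn$ for the sample mean. Let $\F_t$ be generated by $x_t$ and all earlier states, actions and rewards, so that $a_t$ has law $\mu(\cdot|x_t)$ given $\F_t$.

The logging policy model is $\mu_\phi$, with $\phi$ in an open subset of $\mathbb{R}^p$. It is correctly specified throughout: $\mu=\mu_{\phi_0}$. Put
\[
\rho_t=\frac{\pi(a_t|x_t)}{\mu_\phi(a_t|x_t)},\qquad
\rho_{0:t}=\prod_{\tau=0}^{t}\rho_\tau,\qquad
s_t=\nabla_\phi\log\mu_\phi(a_t|x_t),\qquad
U=\sum_ts_t,
\]
with $\rho_{0:-1}=1$. Inside $\E$ and $\Var$, a function of $\phi$ is evaluated at $\phi_0$ unless another argument is shown. We keep the two assumptions of \citet{lee2024}.

\begin{assumption}[Absolute Continuity]\label{as:ac}
$\pi(a|x)=0$ whenever $\mu(a|x)=0$.
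\end{assumption}

\begin{assumption}[Square Integrability]\label{as:l2}
Each $\rho_{0:t}$ has a finite second moment at $\phi_0$.
\end{assumption}

The estimator divides by $\mu_\phi(a|x)$. We therefore take the support of $\mu_\phi(\cdot|x)$ to be the same for all $\phi$, and let sums and vectors over actions range over this support. By Assumption~\ref{as:ac}, it carries all the mass of $\pi(\cdot|x)$.

\section{Previous Methods for Off-Policy Evaluation}

It is classical that fitting a correct propensity model by maximum likelihood replaces an influence function by its residual after projection on the score \citep{pierce1982,robins1994,henmi2004,tsiatis2006}. In OPE, \citet{xie2019} prove this for inverse probability weighting (IPW) in bandits. \citet{zhou2025} prove it for sequential DR estimators with a fixed value model and bounded ratios, and also bound the remainder in the mean squared error.

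For a known logging policy, \citet{farajtabar2018} and \citet{kallus2019} choose the value model by minimizing the variance. The closest precursors of \Est{} are \citet{cao2009} and \citet{tsiatis2011}, who use the auxiliary vector $c$ in missing data problems. \citet{tan2010} likewise includes the score among the control variates.

Our proof borrows three ideas. Subtracting a multiple of a nuisance score to remove first-order sensitivity is due to \citet{neyman1959}. Relating the nuisance estimating equations to the gradient of a DR estimator is the idea behind \citet{vermeulen2015}. Writing DR as IPW minus control variates is standard \citep{robins1994,thomas2016}. What we add is the shorter route from these ideas to the theorem.

\subsection{The \Est{} Estimator}

The value model is $\Qhat(t,x,a;\beta)$, with $\beta$ in an open set $B\subset\mathbb{R}^d$. Let $\Vhat(t,x;\beta)=\sum_a\pi(a|x)\Qhat(t,x,a;\beta)$. The DR estimator is $\VDR(\beta,\phi)=\Pn D(\beta,\phi)$, where
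\[
D(\beta,\phi)=\sum_t\gamma^t\rho_{0:t-1}
\Bigl[\rho_t\bigl(r_t-\Qhat(t,x_t,a_t;\beta)\bigr)+\Vhat(t,x_t;\beta)\Bigr].
\]
For $\theta=(\beta,c)\in\Theta=B\times\mathbb{R}^p$, define a vector $u_t$, a symmetric matrix $M_t$ and a scalar $G_t$ by
\begin{gather*}
u_t(a)=\gamma^t\rho_{0:t-1}\,\pi(a|x_t)\Qhat(t,x_t,a;\beta)+c^\top\nabla_\phi\mu_\phi(a|x_t),\\
M_t=\operatorname{diag}\bigl(1/\mu_\phi(a|x_t)\bigr)_a-\mathbf{1}\mathbf{1}^\top,\qquad
G_t=\sum_{\tau=t}^{T-1}\gamma^\tau\rho_{0:\tau}r_\tau .
\end{gather*}
With $e_a$ the unit vector of action $a$, set
\[
\Psi(\theta,\phi)=\sum_t\Bigl(\frac{\partial u_t}{\partial\theta}\Bigr)^{\!\top}M_t\,(u_t-G_te_{a_t}).
\]
\Est{} is $\VDR(\hat\beta,\hat\phi)$, where $\hat\phi$ and $\hat\theta=(\hat\beta,\hat c)$ solve
\begin{equation}\label{eq:fit}
\Pn U(\hat\phi)=0,\qquad \Pn\Psi(\hat\theta,\hat\phi)=0.
\end{equation}
These are the equations $U_n=0$ and $S_n=0$ of \citet{lee2024}. In their notation $u_t=\gamma^t\vec F_t$, and $G_te_{a_t}$ is $\gamma^t$ times the weighted pseudo-reward $\rho_{0:t-1}\operatorname{diag}(\pi_t)\,\vec r_{t:T-1}$.

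\subsection{The Existing Argument}\label{sec:old}

The existing argument has four stages.
\begin{enumerate}
\item Compute the mean derivative of $D$ and substitute the linear expansion of $\hat\phi$. This gives a formula for a correction vector $c(\beta)$.
\item Check that this vector is also the one that minimizes the variance, so that $\beta$ and $c$ may be optimized jointly.
\item Express the variance through the true value functions, by a recursion over time.
\item Eliminate the true value functions again, by showing that the pseudo-rewards are unbiased for them.
\end{enumerate}
The projection theorems cited above package the first two stages but leave the last two. We define $c(\beta)$ as the minimizer, so that there is nothing to compute or match. We never introduce the true value functions, so the last two stages reduce to expanding a square.

\section{Proposed Method: One Gradient Identity}

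Let $Z_t$ be the entry of $M_tu_t$ at the observed action. Since $\sum_a\nabla_\phi\mu_\phi(a|x_t)=0$,
\[
Z_t=(M_tu_t)(a_t)
=\gamma^t\rho_{0:t-1}\bigl[\rho_t\Qhat(t,x_t,a_t;\beta)-\Vhat(t,x_t;\beta)\bigr]+c^\top s_t .
\]
The function that Lee and Paik call $\eta$ then has two forms:
\begin{equation}\label{eq:eta}
\eta(\theta,\phi)=G_0-\sum_tZ_t=D(\beta,\phi)-c^\top U(\phi).
\end{equation}
By the second form and the likelihood equation,
\begin{equation}\label{eq:exact}
\VDR(\beta,\hat\phi)=\Pn\eta(\beta,c,\hat\phi)\qquad\text{for every $\beta$ and every $c$.}
\end{equation}
The first form makes the variance $v(\theta)=\Var\eta(\theta,\phi_0)$ easy to differentiate.

Lee and Paik take Taylor expansions, replace sample derivatives by their means, invert the information matrix and treat the MLE as consistent. The next assumption spells out the conditions behind those steps.

\begin{assumption}[Regularity]\label{as:reg}
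(a) $\mu_\phi$ is $C^2$ in $\phi$ and $\Qhat$ is $C^1$ in $\beta$. There is a closed ball $N$ centered at $\phi_0$ such that, for each $t$ and each compact $K\subset\Theta$,
\[
\sup_{K\times\{\phi_0\}}\bigl(|Z_t|+|\nabla_\theta Z_t|\bigr)\in L^2,\qquad
\sup_{K\times N}\bigl(|\nabla_\phi G_0|+|\nabla_\phi Z_t|\bigr)\in L^1 .
\]
(b) The information matrix $I=\Var U$ is nonsingular, $\hat\phi\xrightarrow{p}\phi_0$, and $\Pn U(\hat\phi)=0$ with probability tending to one.
\end{assumption}

When the value model and the model derivatives are bounded, these moment conditions follow from Assumption~\ref{as:l2}; see Appendix~\ref{app:moments}.

\begin{proposition}[Gradient Identity]\label{prop:grad}
Under Assumptions~\ref{as:ac}, \ref{as:l2} and \ref{as:reg}(a), for every $\theta\in\Theta$ we have $\E\eta=V^\pi$ and
\begin{equation}\label{eq:grad}
\tfrac12\nabla_\theta v=\sum_t\E\bigl[(Z_t-G_t)\nabla_\theta Z_t\bigr]=\E\Psi .
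\end{equation}
The $c$-block of this vector is the sensitivity to the logging policy:
\begin{equation}\label{eq:sens}
\tfrac12\nabla_cv=\E\nabla_\phi\eta .
\end{equation}
\end{proposition}

Equation~\eqref{eq:grad} says that \Est{} looks for a stationary point of the variance. Equation~\eqref{eq:sens}, a form of the generalized information equality, says that at such a point the error in $\hat\phi$ does not affect \eqref{eq:exact} to first order.

\section{Theoretical Properties}

By \eqref{eq:eta}, $v(\beta,\cdot)$ is a quadratic with Hessian $2I$. Let $c(\beta)$ be its unique minimizer, and put $\sigma^2(\beta)=v(\beta,c(\beta))$.

Lee and Paik define the target of their estimating equation as the minimizer of the variance, and identify it with the zero of the gradient. The next assumption makes this precise. It is used only to show that $\hat\beta$ converges and to name its limit.

\begin{assumption}[Identification]\label{as:id}
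The function $v$ attains its minimum at $\theta_\opt=(\beta_\opt,c_\opt)$. This is the only stationary point of $v$ in a compact set $K\subset\Theta$, and $\sup_{K\times N}|\Psi|\in L^1$. With probability tending to one, $\hat\theta$ lies in $K$ and solves \eqref{eq:fit}.
\end{assumption}

\begin{thm}[Asymptotic Distribution]\label{thm:main}
Suppose that the logging policy model is correct and Assumptions~\ref{as:ac}--\ref{as:reg} hold.
\begin{itemize}
\item[(i)] If $\hat\beta$ is any estimator with $\hat\beta\xrightarrow{p}\beta^*\in B$, then
\[
\VDR(\hat\beta,\hat\phi)=\Pn\eta(\beta^*,c(\beta^*),\phi_0)+o_p(n^{-1/2}),
\]
and consequently
\[
\sqrt n\,\bigl(\VDR(\hat\beta,\hat\phi)-V^\pi\bigr)\xrightarrow{d}\mathcal N\bigl(0,\sigma^2(\beta^*)\bigr).
\]
\item[(ii)] Under Assumption~\ref{as:id}, part (i) applies to \Est{} with $\beta^*=\beta_\opt$, and $\sigma^2(\beta_\opt)=\min_{\beta\in B}\sigma^2(\beta)$.
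\end{itemize}
\end{thm}

This contains Theorem~6 of \citet{lee2024} and their Propositions~1 and~4. Since $I$ is nonsingular, only one vector $c$ can satisfy the expansion in (i). Our $c(\beta^*)$ and $\sigma^2(\beta^*)$ are therefore the ones in their statements. The comparison with other estimators follows directly.

\begin{cor}[Intrinsic and Local Efficiency]\label{cor:eff}
Under Assumptions~\ref{as:ac}--\ref{as:id}, no estimator $\VDR(\tilde\beta,\hat\phi)$ with $\tilde\beta$ converging in probability to a point of $B$ has smaller asymptotic variance than \Est{}. Suppose also that for some $\beta_0\in B$ and all $t,x,a$,
\[
\Qhat(t,x,a;\beta_0)=Q^t(x,a):=\E_\pi\Bigl[\sum_{\tau=t}^{T-1}\gamma^{\tau-t}r_\tau\Bigm|x_t=x,\ a_t=a\Bigr].
\]
Then $\sigma^2(\beta_\opt)=\Var D(\beta_0,\phi_0)$.
\end{cor}

By Theorem~1 of \citet{kallus2020}, applied to the rewards $\gamma^tr_t$, this last variance is the semiparametric bound when transitions and rewards may depend on the whole state-action history. The optimality of \Est{} should be read in that sense. For $T>1$, imposing the Markov property can lower the bound (their Theorem~3).

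\section{Conclusion}

The asymptotic normality of \Est{} follows from the exact identity \eqref{eq:exact} and one gradient calculation. The same first-order condition minimizes the variance and removes the effect of estimating the logging policy, so these two properties need no separate derivations.

\appendix

\section{Missing Proofs}

We use two standard facts about independent, identically distributed samples. In both, $g(\lambda)$ is a measurable function of one observation, indexed by a Euclidean parameter $\lambda$.

\begin{fact}[{\citealp[Lemma~2.4]{newey1994}}]\label{f:ulln}
Suppose $g$ is continuous in $\lambda$ on a compact set and $\sup_\lambda|g(\lambda)|\in L^1$. Then $\E g(\lambda)$ is continuous and $\sup_\lambda|(\Pn-\E)g(\lambda)|\xrightarrow{p}0$.
\end{fact}

\begin{fact}[{\citealp[Example~19.7 and Lemma~19.24]{vaart1998}}]\label{f:lip}
Suppose $g(\lambda^*)\in L^2$ and $|g(\lambda)-g(\lambda')|\le L|\lambda-\lambda'|$ on a ball centered at $\lambda^*$, where $\E L^2<\infty$. If $\hat\lambda\xrightarrow{p}\lambda^*$, then $(\Pn-\E)[g(\lambda)-g(\lambda^*)]$, evaluated at $\lambda=\hat\lambda$, is $o_p(n^{-1/2})$.
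\end{fact}

\subsection{Proof of Proposition~\ref{prop:grad}}

\begin{proof}
Since $(M_tw)(a)=w(a)/\mu_\phi(a|x_t)-\sum_bw(b)$, for every $\phi$ and all vectors $w,w'$ we have
\begin{equation}\label{eq:M}
\sum_a\mu_\phi(a|x_t)(M_tw)(a)=0,\qquad
\sum_a\mu_\phi(a|x_t)(M_tw')(a)(M_tw)(a)=w'^{\top}M_tw .
\end{equation}
At $\phi_0$, the variables $G_t$, $Z_t$ and $\nabla_\theta Z_t$ are in $L^2$ by Assumptions~\ref{as:l2} and~\ref{as:reg}(a).

Both $u_t$ and $M_t$ are $\F_t$-measurable, so the first identity in \eqref{eq:M} gives $\E[Z_t|\F_t]=0$. Hence $\E\eta=\E G_0=V^\pi$, by importance sampling and Assumption~\ref{as:ac}. Also, $Z_t$ is orthogonal to the $\F_t$-measurable variables $G_0-G_t$ and $Z_\tau$, $\tau<t$. Expanding the variance of $G_0-\sum_tZ_t$ therefore gives
\begin{equation}\label{eq:var}
v(\theta)=\Var G_0+\sum_t\E\bigl[Z_t^2-2G_tZ_t\bigr].
\end{equation}
Differentiating in $\theta$, by dominated convergence, proves the first equality in \eqref{eq:grad}.

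Next apply the second identity in \eqref{eq:M} with $w=u_t$ and $w'=\partial u_t/\partial\theta_j$. Since $M_t$ is symmetric and does not depend on $\theta$,
\[
\Psi(\theta,\phi_0)=\sum_t\bigl(\E[Z_t\nabla_\theta Z_t|\F_t]-G_t\nabla_\theta Z_t\bigr).
\]
Taking expectations proves the second equality in \eqref{eq:grad}.

Finally,
\[
\nabla_\phi G_0=-\sum_tG_ts_t,\qquad
\E[\nabla_\phi Z_t|\F_t]=-\E[Z_ts_t|\F_t].
\]
The first formula follows from $\nabla_\phi\rho_{0:\tau}=-\rho_{0:\tau}\sum_{t\le\tau}s_t$ by exchanging the two sums, as in the reward-to-go form of the policy gradient. The second is the $\phi$-derivative of the finite sum $\sum_a\mu_\phi(a|x_t)(M_tu_t)(a)=0$. Thus $\E\nabla_\phi\eta=\sum_t\E[(Z_t-G_t)s_t]$. Since $s_t=\nabla_cZ_t$, this is the $c$-block of \eqref{eq:grad}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) We first recall why the MLE has the usual rate. As $Z_t$ is affine in $c$ with slope $s_t$, Assumption~\ref{as:reg}(a) gives $U(\phi_0)\in L^2$ and $\sup_N|\nabla_\phi U|\in L^1$. Comparing coefficients of $c$ in $\E\eta=V^\pi$ and in \eqref{eq:sens} gives $\E U=0$ and $\E\nabla_\phi U=-I$. By the mean value theorem in each coordinate and Fact~\ref{f:ulln}, with probability tending to one
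\[
0=\Pn U(\phi_0)-(I+o_p(1))(\hat\phi-\phi_0).
\]
Hence $\hat\phi-\phi_0=O_p(n^{-1/2})$.

Now let $c^*=c(\beta^*)$. It minimizes $v(\beta^*,\cdot)$, so $\E\nabla_\phi\eta(\beta^*,c^*,\phi_0)=0$ by \eqref{eq:sens}. With probability tending to one,
\begin{align*}
\VDR(\hat\beta,\hat\phi)
&=\Pn\eta(\hat\beta,c^*,\hat\phi)\\
&=\Pn\eta(\hat\beta,c^*,\phi_0)+o_p(n^{-1/2})\\
&=\Pn\eta(\beta^*,c^*,\phi_0)+o_p(n^{-1/2}).
\end{align*}
The first line is \eqref{eq:exact}. In the second, the remainder is $\Pn\nabla_\phi\eta(\hat\beta,c^*,\bar\phi)^\top(\hat\phi-\phi_0)$ for some $\bar\phi$ between $\phi_0$ and $\hat\phi$. Its first factor tends to $0$ in probability by Fact~\ref{f:ulln}. The third line is Fact~\ref{f:lip}: the mean of $\eta(\beta,c^*,\phi_0)$ does not depend on $\beta$, and its $\beta$-gradient has a square-integrable bound on a ball around $\beta^*$.

The summands in the last line have mean $V^\pi$ and variance $\sigma^2(\beta^*)$. The central limit theorem completes (i).

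(ii) By Fact~\ref{f:ulln}, $\Pn\Psi$ converges uniformly on $K\times N$, in probability, to a uniformly continuous function. By \eqref{eq:grad}, this function equals $\frac12\nabla v$ at $\phi_0$. Since $\hat\phi\xrightarrow{p}\phi_0$,
\[
\tfrac12\nabla v(\hat\theta)=\Pn\Psi(\hat\theta,\hat\phi)+o_p(1)=o_p(1).
\]
On the compact set $K$, the continuous function $|\nabla v|$ is bounded away from zero outside each neighborhood of $\theta_\opt$. Hence $\hat\theta\xrightarrow{p}\theta_\opt$. Since $\theta_\opt$ minimizes $v$, we have $\sigma^2(\beta_\opt)=v(\theta_\opt)\le\sigma^2(\beta)$ for all $\beta\in B$.
\end{proof}

Fact~\ref{f:lip} is needed only for nonlinear value models, where a Taylor expansion in $\beta$ would require a rate for $\hat\beta$. If $\Qhat$ is linear in $\beta$, the error in the third line is $(\hat\beta-\beta^*)^\top\Pn\nabla_\beta\eta=o_p(1)\,O_p(n^{-1/2})$, because $\nabla_\beta\eta$ has mean zero.

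\subsection{Proof of Corollary~\ref{cor:eff}}

\begin{proof}
The first claim combines the two parts of Theorem~\ref{thm:main}. For the second, let $Z_t^0$ be $Z_t$ at $\theta=(\beta_0,0)$ and $\phi=\phi_0$. Importance sampling from time $t+1$ onward gives $\E[G_t|\F_t,a_t]=\gamma^t\rho_{0:t}Q^t(x_t,a_t)$. This differs from $Z_t^0$ by an $\F_t$-measurable variable in $L^2$, so $\E[G_tZ_t]=\E[Z_t^0Z_t]$ for every $\theta$. By \eqref{eq:var},
\[
v(\theta)-v(\beta_0,0)=\sum_t\E\bigl[(Z_t-Z_t^0)^2\bigr]\ge0 .
\]
The minimum of $v$ is therefore $v(\beta_0,0)=\Var D(\beta_0,\phi_0)$.
\end{proof}

\section{Checking the Moment Conditions}\label{app:moments}

Suppose that the first two derivatives of $\log\mu_\phi(a|x)$ are bounded uniformly in $x$, $a$ and $\phi\in N$. Suppose also that $\Qhat$ and $\nabla_\beta\Qhat$ are uniformly bounded for $\beta$ in each compact set. A linear logistic policy and a linear value model with bounded features are an example.

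Then $\mu_\phi/\mu$ is bounded above and away from zero on $N$. Let $W_t=1+\rho_{0:t-1}+\rho_{0:t}$, evaluated at $\phi_0$. On $K\times N$, the variable $Z_t$ and its first derivatives are bounded by a constant multiple of $W_t$, whichever action is taken at time $t$. Likewise $G_t$ and $\nabla_\phi G_0$ are bounded by a multiple of $\sum_\tau W_\tau$. By \eqref{eq:M}, $|\Psi|$ is then bounded by a multiple of $\sum_t(W_t^2+\E[W_t^2|\F_t])$. All the moment conditions in Assumptions~\ref{as:reg} and~\ref{as:id} thus follow from Assumption~\ref{as:l2}, with no bound on the importance ratios.

\section{Limitations}

Like the original theorem, Theorem~\ref{thm:main} is asymptotic and concerns a fixed horizon, finite-dimensional models and a correct logging policy model. Identity~\eqref{eq:exact} uses the likelihood equation. We therefore make no claim about the extension to other estimators of $\phi$ that Lee and Paik mention separately from their theorem.

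\end{document}
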